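# A Critical Dimension for Globally Convergent Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural posterior estimation (NPE) with an exponential family minimizes an objective that is convex in function space, provided that the network outputs the natural parameter. Natural parameters are usually constrained: a precision, for example, must be positive. We ask whether training respects this constraint. The KL divergence is infinite on the boundary of the parameter space, so one expects it to act as a barrier. We show that, in the neural tangent kernel limit, the answer depends on the dimension $n$ of the sphere on which the data lie. For $n\le2$, training stays in the parameter space and converges globally, for every regular exponential family. For general $n$, an integral test identifies exactly which boundary points can be reached. For gamma, beta, Dirichlet and centered Gaussian families with $n\ge3$, and for Gaussians with learned mean and covariance with $n\ge5$, the gradient flow ceases to exist in finite time for an open and dense set of models. A convex modification of the objective restores global convergence in every dimension.

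## 1 Introduction

In NPE (Papamakarios and Murray, 2016), a network $f$ is trained to minimize the expected forward KL divergence

$$L_F(f)=\mathbb E_{P(X)}\,\mathrm{KL}\big[P(\Theta\mid X)\,\|\,Q(\Theta;f(X))\big].$$

McNamara et al. (2024) observed that $L_F$ is convex when $f(x)$ is the natural parameter of an exponential family. Using the neural tangent kernel (NTK), they deduced that wide two-layer ReLU networks converge to its global minimum.

Their theorem assumes that the gradient of the KL divergence is Lipschitz, and bounded along the trajectory. Among regular exponential families, the Lipschitz condition can hold only when the natural parameter space $\mathcal Y$ is all of $\mathbb R^q$. This excludes the gamma, beta and Dirichlet families, as well as the Gaussian with unknown variance used in their experiments. For these families there is a question that comes before convergence: **does the output of the network remain a probability distribution during training?**

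It seems that it must, since the objective is convex, its minimizer is interior, and the loss diverges on $\partial\mathcal Y$. For a single observation this argument is correct. Amortization, however, averages the barrier over observations. Suppose that a predicted precision looks like $\delta+|x-x_0|^2$ near its minimum. The force pushing it away from zero is then of order

$$\int_{|x-x_0|\le 1}\frac{dx}{\delta+|x-x_0|^2}.$$

As $\delta\to0$, this force diverges in dimension $n\le 2$ and stays bounded in dimension $n\ge3$.

We first turn this observation into a necessary and sufficient condition for global convergence, valid for every regular exponential family and every dimension (Section 3). The convergence result needs no bound on the gradient and no Lipschitz condition, and the minimizer need not lie in the reproducing kernel Hilbert space (RKHS).

We then show that breakdown is generic (Section 4). For the families and dimensions listed in the abstract, every model has an arbitrarily small perturbation on which training breaks down, and the breakdown survives all sufficiently small further perturbations. Section 5 gives an explicit model on which stochastic gradient descent (SGD) produces a negative precision as the step size tends to zero. It also gives a remedy.

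**Related work.** The closest convergence result is that of McNamara et al. (2024), whose setting and lazy-training argument we follow (see also Jacot et al., 2018; Chizat et al., 2019). Later work on kernels without a spectral gap, such as Riedl et al. (2025), concerns networks with unconstrained outputs.

The threshold between dimensions two and three is known for a static problem, maximum entropy spectral estimation. There the minimizer of a finite-dimensional problem with an integrated logarithmic barrier can lie on the boundary only in dimension at least three, and a singular measure may then appear (Lang and McClellan, 1982; Borwein and Lewis, 1993; Ringh et al., 2016). We borrow such a boundary minimizer as a tool. In our problem the minimizer is always interior, and it is the trajectory that reaches the boundary.

Separation from the boundary has also been studied for parabolic equations with singular potentials (Miranville and Zelik, 2004). Liu and Xu (2026) use spherical averages to bound the contact set of one such equation. Our basic estimates for convex gradient flows are classical (Brezis, 1973). To our knowledge, the exact test and the genericity theorem are new.

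## 2 Background

### 2.1 The Objective for Exponential Families

Let $Q(\Theta;\eta)$ have density $\exp(\eta\cdot S(\theta)-A(\eta))$ with respect to a base measure. We impose three conditions throughout.

- **(C1)** The family is minimal and regular, the latter meaning that $\mathcal Y=\{A<\infty\}\subseteq\mathbb R^q$ is open and nonempty.
- **(C2)** The data space $\mathcal X$ is the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$, and the law $P$ of $X$ has a continuous positive density.
- **(C3)** The function $\mu(x)=\mathbb E[S(\Theta)\mid X=x]$ is continuous, with values in $\mathcal M=\nabla A(\mathcal Y)$.

We use the following consequences of (C1) (Barndorff-Nielsen, 1978, Chapters 7–9). The function $A$ is lower semicontinuous on $\mathbb R^q$, so $A\to\infty$ at $\partial\mathcal Y$. It is smooth and strictly convex on $\mathcal Y$. Its gradient is a diffeomorphism onto the convex set $\mathcal M=\operatorname{int}\{A^*<\infty\}$, where $A^*$ is the convex conjugate.

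Call $\nu$ an *outer normal* at $\bar\eta\in\partial\mathcal Y$ if $\nu\cdot(\eta-\bar\eta)\le0$ for all $\eta\in\mathcal Y$. In that case $A^*(m+t\nu)\le A^*(m)+t\,\nu\cdot\bar\eta$ for $t\ge0$, and hence

$$\mathcal M+t\nu\subseteq\mathcal M\qquad(t\ge0).\tag{1}$$

Up to an additive constant, the objective is

$$L(f)=\int\big[A(f)-\mu\cdot f\big]\,dP,$$

with minimizer $f^*=(\nabla A)^{-1}\circ\mu$. With $P$ fixed, we therefore call any continuous $\mu:\mathcal X\to\mathcal M$ a *model*. Each model arises from a joint distribution whose posterior is exactly $Q(\Theta;f^*(x))$, so none of our failures depends on misspecification.

### 2.2 The Network and Its Limiting Kernel

We use the network of McNamara et al. (2024), with a constant input coordinate and an offset $\eta_0\in\mathcal Y$ that makes the initial output valid:

$$f^p(x)=\eta_0+\frac1{\sqrt p}\sum_{i=1}^pa_i\,(w_i\cdot\tilde x)_+,\qquad\tilde x=(x,1).$$

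Initially $a_i=0$, and the $w_i$ are independent standard Gaussian vectors. The limiting NTK is $k(x,y)I_q$, where (Cho and Saul, 2009)

$$k(x,y)=\kappa\Big(\frac{1+x\cdot y}2\Big),\qquad\kappa(c)=\frac{\sqrt{1-c^2}+c(\pi-\arccos c)}{\pi}.$$

Let $\mathcal H$ be its RKHS. For a finite $\mathbb R^q$-valued measure $m$, let $\|m\|_1$ be its total variation, and write

$$Km=\int k(\cdot,y)\,dm(y),\qquad\|m\|_-=\|Km\|_{\mathcal H},\qquad\langle m,f\rangle=\int f\cdot dm.$$

We identify a function $g$ with the measure $g\,dP$. Since $k(x,x)=1$, we have $\|f\|_\infty\le\|f\|_{\mathcal H}$ and $\|m\|_-\le\|m\|_1$.

**Lemma 1.** *(a) For each $R$, the set $\{Km:\|m\|_1\le R\}$ is relatively compact in $C^2(\mathcal X)$ and in $\mathcal H$. In particular, if $\|m_i\|_1$ is bounded and $\|m_i\|_-\to0$, then $Km_i\to0$ in $C^2$.*

*(b) Every polynomial on $\mathcal X$ equals $Kg$ for a continuous function $g$.*

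The proof is in Appendix A. At infinite width, training follows

$$\dot f_t=K\big(\mu-\nabla A(f_t)\big),\qquad f_0\equiv\eta_0.\tag{2}$$

The vector field is locally Lipschitz on the open set of $\mathcal Y$-valued functions in $\mathcal H$. Let $[0,\tau)$ be the maximal interval of existence in this set. We say that training *breaks down* if $\tau<\infty$.

## 3 Accessibility of the Boundary

Borrowing a term from the theory of diffusions, we call $\bar\eta\in\partial\mathcal Y$ *accessible in dimension $n$* if

$$\int_0^1\big|A\big((1-\lambda)\bar\eta+\lambda\eta_1\big)\big|\,\lambda^{n/2-2}\,d\lambda<\infty\tag{3}$$

for some $\eta_1\in\mathcal Y$. The choice of $\eta_1$ is immaterial (Lemma 4). The test involves only the family and the dimension.

**Theorem 1.** *Assume (C1)–(C3).*

*(a) If $\tau=\infty$, then $L(f_t)\to L(f^*)$. If $\tau<\infty$, then $f_t$ converges in $C^2$ to a function $f_\tau$ whose range meets $\partial\mathcal Y$, and meets it only at accessible points.*

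*(b) For every accessible point $\bar\eta$, there are $\eta_0\in\mathcal Y$ and a smooth model, with $P$ uniform, such that $\tau<\infty$ and $f_\tau$ takes the value $\bar\eta$.*

*Thus the flow converges globally for all $P$, $\mu$ and $\eta_0$ if and only if no boundary point is accessible.*

The proof is in Appendix B. Convexity bounds the total force $\|\nabla A(f_t)\|_1$ on bounded time intervals. An inequality for spherical means then shows that a bounded force is compatible with contact at $\bar\eta$ only when (3) holds. For the converse, a fixed point argument steers the flow to $\bar\eta$.

When $n\le2$, the weight in (3) is not integrable at zero, while $A$ tends to infinity there. This gives a result for all families at once.

**Corollary 1.** *If $n\le2$, then $\tau=\infty$ and $L(f_t)\to L(f^*)$ for every family, model and initial value.*

The flow (2) describes wide networks for as long as it exists. Let $f^p_t$ be obtained by gradient flow in both layers.

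**Proposition 1.** *For every $T<\tau$, almost surely $f_t^p$ is $\mathcal Y$-valued on $[0,T]$ for all large $p$, and $\sup_{t\le T}\|f^p_t-f_t\|_\infty\to0$.*

Appendix D contains the proof. If no boundary point is accessible, then for each $\epsilon>0$ there is a $T$ with $\lim_pL(f_T^p)\le L(f^*)+\epsilon$ almost surely. This is the conclusion of McNamara et al. (2024), without their conditions (D3) and (E3)–(E5). If instead $\tau<\infty$, then the largest KL divergence incurred at any observation before time $\tau$ tends to infinity with the width.

## 4 Generic Breakdown of the Gradient Flow

Theorem 1(b) leaves two possibilities open. Breakdown might require a finely tuned model. It might also be a harmless contact on a null set, after which the same equation continues to hold. We rule out both.

A *weak solution* of (2) is a continuous function $f_t(x)$ such that $f_t(x)\in\mathcal Y$ for almost every $(t,x)$, the function $\nabla A(f_t(x))$ is integrable on bounded time intervals, and (2) holds in integrated form.

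Call $\bar\eta\in\partial\mathcal Y$ *strongly accessible* if, in a neighborhood of $\bar\eta$,

$$\mathcal Y=\{\omega>0\}\qquad\text{and}\qquad|\nabla A|\le C\omega^{-\beta}\ \text{ on }\mathcal Y,\tag{4}$$

where $\omega$ is $C^2$, $\nabla\omega(\bar\eta)\neq0$, and $\beta<n/2$. Integrating (4) along a segment shows that $\beta\ge1$ and that (3) holds.

**Theorem 2.** *Assume (C1)–(C2), and suppose that some boundary point is strongly accessible. Fix any $P$ and any $\eta_0\in\mathcal Y$. There is a set of models, open and dense for the $L^1(P)$ distance, for which (2) has no weak solution on $[0,\infty)$. In particular, $\tau<\infty$ for all these models.*

The breakdown need not be visible early in training. If the flow for $\mu_0$ converges, then the flows of nearby models follow it for arbitrarily long times, by Lemma 3(i). A generic nearby model still breaks down afterward.

The proof, in Appendix C, starts from a function $\bar f$ that touches $\partial\mathcal Y$ quadratically at one observation $x_0$. This function minimizes the objective for the generalized model

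$$\hat\mu=\nabla A(\bar f)+\epsilon\,\nu\,\delta_{x_0},$$

where $\nu$ is an outer normal. Long training must approximately match the moments of the model. However, no valid function that is $C^2$-close to $\bar f$ can supply the extra mass $\epsilon$.

The difficulty is that convexity controls only the $\mathcal H$-norm, which for the ReLU kernel does not control second derivatives. We therefore choose the model $\mu$ by a fixed point argument, so that at a late time $T$

$$f_T-\bar f=K(\hat\mu-\mu).$$

By Lemma 1(a), this identity upgrades closeness in $\mathcal H$ to closeness in $C^2$.

## 5 Examples

### 5.1 Standard Families

A centered Gaussian with precision matrix $\Lambda$ has $A=-\frac12\log\det\Lambda$. At a boundary matrix of corank one, (4) holds with $\omega=\det\Lambda$ and $\beta=1$. The gamma, beta and Dirichlet families also have $\beta=1$, at points where exactly one shape or rate parameter vanishes.

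A Gaussian with learned mean has natural parameter $(b,\Lambda)$ and

$$A=\tfrac12b^\top\Lambda^{-1}b-\tfrac12\log\det\Lambda.$$

Along a segment ending at a boundary point $(\bar b,\bar\Lambda)$, it grows like $\log(1/\lambda)$ if $\bar b$ is in the range of $\bar\Lambda$, and like $1/\lambda$ otherwise. Points of the first kind are accessible exactly when $n\ge3$, and points of the second kind exactly when $n\ge5$. At corank one, the bound in (4) holds with $\beta=2$.

| Family | Every model converges | Generic breakdown |
|---|---|---|
| Fixed-variance Gaussian, von Mises | for all $n$ | never |
| Centered Gaussian, gamma, beta, Dirichlet | iff $n\le2$ | iff $n\ge3$ |
| Gaussian with learned mean and covariance | iff $n\le2$ | for $n\ge5$ |

A mean-field product has a strongly accessible point whenever one of its factors does.

### 5.2 A Toy Example with SGD

Let $X$ be uniform on $\mathbb S^n$, fix $x_0\in\mathbb S^n$, and let

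$$\Theta\mid X\sim\mathcal N\big(0,\,M(2+X\cdot x_0)\big).$$

The network outputs the precision of a centered Gaussian, starting from $\eta_0=1$. Train it by SGD on the negative log density, with step size $\gamma$ and a fresh simulation at each step. The constant $M$ only sets the units of $\Theta$.

**Proposition 2.** *For $n\ge3$ there are constants $M_n$ and $C_n$ such that, for all $M\ge M_n$,*

$$\lim_{\gamma\to0}\ \liminf_{p\to\infty}\ \Pr\Big[\min_xf^p(x)<0\ \text{ within }C_n/(M\gamma)\text{ steps}\Big]=1.$$

Thus a small step size does not prevent the failure. The proof is in Appendix D.

### 5.3 Restoring Global Convergence

From now on we normalize the family. Replace $A(\eta)$ by $A(\eta_0+\eta)-A(\eta_0)-\nabla A(\eta_0)\cdot\eta$, and subtract $\nabla A(\eta_0)$ from $S$ and $\mu$. This only translates the flow, and it gives

$$\eta_0=0,\qquad A\ge A(0)=0,\qquad\nabla A(0)=0.$$

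For $j>0$, define the Pasch–Hausdorff envelope

$$A_j(\eta)=\min_z\big[A(z)+j|\eta-z|\big],$$

and let $z_j(\eta)\in\mathcal Y$ be the minimizer. For a scalar precision, $A_j$ continues the logarithm linearly below a small threshold, much like the pseudo-logarithm of empirical likelihood (Owen, 2001).

**Proposition 3.** *Let $j\ge\|\mu\|_\infty$, and let $f_t$ solve (2) with $A_j$ in place of $A$. In every dimension the solution is global, and for all $g\in\mathcal H$,*

$$L(z_j\circ f_t)\le L(g)+\frac{\|g\|_{\mathcal H}^2}{2t}.$$

*In particular, $L(z_j\circ f_t)\to L(f^*)$.*

Appendix A gives the proof. The method remains likelihood-free, since $\nabla A_j(f(X))-S(\Theta)$ is an unbiased estimate of the gradient with respect to the output.

## 6 Discussion

For a constrained exponential family, convexity of the expected forward KL divergence does not by itself give global convergence. The log-partition function must also diverge fast enough relative to the dimension of the data, and (3) gives the exact requirement. Logarithmic divergence is enough only up to dimension two. Link functions such as softplus avoid the boundary, but they generally give up the convexity on which the convergence argument rests.

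Our results have several limitations. We work on spheres, and Theorem 1(a) uses the fact that a sphere has no boundary. Genericity refers to the $L^1$ distance, which permits large changes to the posterior at rare observations. Theorems 1 and 2 concern the limiting flow, and for finite networks we prove an actual change of sign only in Proposition 2.

One case of genericity remains open: Gaussians with learned mean when $n\in\{3,4\}$. If the posterior mean and the initial mean both vanish, the flow reduces to that of the centered family, so breakdown is generic within this subclass. We do not know whether it is generic among all models.

## Appendix A: Estimates for the Kernel Gradient Flow

Appendices A–C use the normalization of Section 5.3. It does not affect accessibility, because the weight in (3) is integrable when $n\ge3$. Fix $r>0$ with $\{|\eta|\le r\}\subset\mathcal Y$, and let $\alpha=\max_{|\eta|\le r}A$. The constants $c$ and $C$ may change from line to line.

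**Proof of Lemma 1.** Put $u=(1+x\cdot y)/2=1-|x-y|^2/4$. Its spherical gradient in $x$ is $O(|x-y|)$, while

$$\kappa''(u)=\frac{1}{\pi\sqrt{1-u^2}}=O(|x-y|^{-1}).$$

Hence $\nabla_x^2k=\kappa''\,\nabla u\otimes\nabla u+\kappa'\,\nabla^2u$ extends continuously to the diagonal. It follows that $y\mapsto k(\cdot,y)$ is continuous into $C^2$, as well as into the scalar RKHS. The closed convex hull of a compact subset of a Banach space is compact, which gives (a).

The Taylor coefficients of $\kappa$ at zero are nonnegative, and infinitely many are positive. So every power of $x\cdot y$ has a positive coefficient in $k$. For uniform $P$, the Funk–Hecke formula then shows that $K$ multiplies each spherical harmonic by a positive number. Dividing by the density of $P$ gives (b) in general. ∎

**Lemma 2.** *The function $A_j$ is convex, $0\le A_j\le A$, and $A_j\uparrow A$ on $\mathbb R^q$ as $j\to\infty$. Its gradient takes values in $\mathcal M$, is bounded by $j$, and is locally Lipschitz. It equals $\nabla A$ wherever $|\nabla A|\le j$.*

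*Proof.* The first sentence follows from the definition and lower semicontinuity. The minimizer $z=z_j(\eta)$ is characterized by the following conditions on $m=\nabla A(z)$: we have $|m|\le j$ and $\eta=z+tm$ for some $t\ge0$, with $t=0$ unless $|m|=j$. In particular, $z=\eta$ if $|\nabla A(\eta)|\le j$.

The smooth function $e\mapsto A(z+e)+j|\eta-z|$ touches the convex function $e\mapsto A_j(\eta+e)$ from above at zero. Hence $\nabla A_j(\eta)=m$.

Since $m\cdot z\ge0$, we have $|z|\le|\eta|$. Also $A(z)\le j|\eta|$. So for bounded $\eta$, the point $z$ stays in a compact convex subset of $\mathcal Y$, on which $\nabla^2A$ is bounded. For two such points,

$$|m-m'|^2\le C(m-m')\cdot(z-z')\le C(m-m')\cdot(\eta-\eta'),$$

where the last step uses $(m-m')\cdot(tm-t'm')\ge0$. ∎

Let $B$ denote $A$ or $A_j$. Comparing the tangent plane of $B$ at $\eta$ with its values at $0$ and on the ball of radius $r$ gives

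$$B(\eta)\le\nabla B(\eta)\cdot\eta,\qquad r|\nabla B(\eta)|\le\nabla B(\eta)\cdot\eta+\alpha.\tag{5}$$

For any finite measure $\mu$, let $L^B_\mu(f)=\int B(f)\,dP-\langle\mu,f\rangle$. The *$B$-flow* for $\mu$ is

$$\dot f_t=K(\mu-m_t),\qquad m_t=\nabla B(f_t),\qquad f_0=0.$$

By Lemma 2, every $A_j$-flow is global.

**Lemma 3.** *Along a $B$-flow, $L_\mu^B(f_t)$ and $\|\dot f_t\|_{\mathcal H}$ are nonincreasing. Moreover:*

*(i) $\|f_t-f_t'\|_{\mathcal H}\le t\|\mu-\mu'\|_-$, where $f'$ is the $B$-flow for $\mu'$. In particular, $\|f_t\|_{\mathcal H}\le t\|\mu\|_-$.*

*(ii) $\|f_t-g\|^2_{\mathcal H}+2t\,[L^B_\mu(f_t)-L^B_\mu(g)]\le\|g\|^2_{\mathcal H}$ for all $g\in\mathcal H$.*

*(iii) $r\|m_t\|_1\le2\|\mu\|_-\|f_t\|_{\mathcal H}+\alpha$.*

*(iv) $s\|\dot f_s\|_{\mathcal H}^2\le\|\mu\|_-\|f_t\|_{\mathcal H}$ for $s\le t$.*

*Proof.* We have $\frac d{dt}L^B_\mu(f_t)=-\|\dot f_t\|^2_{\mathcal H}$. Monotonicity of $\nabla B$ gives

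$$\tfrac12\tfrac d{dt}\|f_t-f_t'\|^2_{\mathcal H}\le\langle\mu-\mu',f_t-f_t'\rangle,\tag{6}$$

which proves (i). Applied to a time shift of $f$, it shows that the speed is nonincreasing. For (ii), integrate the convexity inequality $\frac12\frac d{dt}\|f_t-g\|_{\mathcal H}^2\le L^B_\mu(g)-L^B_\mu(f_t)$.

Since $\|\dot f_t\|_{\mathcal H}\le\|\dot f_0\|_{\mathcal H}=\|\mu\|_-$, we have $\|m_t\|_-\le2\|\mu\|_-$. Integrating (5) now gives (iii). Finally, $s\|\dot f_s\|^2_{\mathcal H}\le-L^B_\mu(f_t)\le\langle\mu,f_t\rangle$, which gives (iv). ∎

**Proof of Proposition 3.** For $z=z_j(\eta)$ and $|\mu(x)|\le j$,

$$A(z)-\mu(x)\cdot z\le A(z)+j|\eta-z|-\mu(x)\cdot\eta=A_j(\eta)-\mu(x)\cdot\eta.$$

The stated bound follows from Lemma 3(ii) and $A_j\le A$. By Lemma 1(b), we may take $g$ to be a polynomial uniformly close to $f^*$, which gives convergence. ∎

## Appendix B: The Boundary Test

**Lemma 4.** *Suppose that (3) holds with $\eta_1=0$, and let $Z\subset\mathcal Y$ be compact. Then (3) holds for every $\eta_1\in Z$. Moreover, there is a nonincreasing function $g_Z$ such that*

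$$\big|\nabla A\big((1-\lambda)\bar\eta+\lambda z\big)\big|\le g_Z(\lambda)\quad(z\in Z,\ 0<\lambda\le1),\qquad\int_0^1g_Z(\lambda)\,\lambda^{n/2-1}d\lambda<\infty.$$

The last condition says that $g_Z(c|x-x_0|^2)$ is integrable on $\mathcal X$ for small $c>0$.

*Proof.* The function $\varphi(\lambda)=A((1-\lambda)\bar\eta)$ is nonincreasing. Let $Z'\subset\mathcal Y$ be a closed $\delta$-neighborhood of $Z$, and choose $c\in(0,1)$ with $Z'/(1-c)\subset\mathcal Y$.

For $z\in Z'$, the point $(1-\lambda)\bar\eta+\lambda z$ is a convex combination of $z/(1-c)$ and $(1-\lambda')\bar\eta$, where $\lambda'=c\lambda/(1-\lambda+c\lambda)\ge c\lambda$. So $A$ is at most $\varphi(c\lambda)+C$ at this point, which proves the first claim.

For $z\in Z$, the same bound holds on a ball of radius $\delta\lambda$ around the point. Since $A$ is convex and nonnegative, we may take $g_Z(\lambda)=(\varphi(c\lambda)+C)/(\delta\lambda)$. ∎

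**Lemma 5.** *Let $f$ map the closed unit ball of $\mathbb R^n$ into $\mathcal Y$, with $\|f\|_{C^2}\le G$ and $\int|\nabla A(f)|\,dx\le G$. There is a constant $C=C(G,n,r,\alpha)$ such that*

$$A(f(0))\le C\quad\text{if }n\le2,\qquad\int_0^1A\big((1-\lambda)f(0)\big)\lambda^{n/2-2}d\lambda\le C\quad\text{if }n\ge3.$$

*Proof.* If $n=1$, add a dummy variable. So assume $n\ge2$, and enlarge $G$ so that $G\ge4r$. Let $U(\rho)$ and $g(\rho)$ be the means of $u=A\circ f$ and $|\nabla A(f)|$ over the sphere of radius $\rho$.

By convexity, $\partial_e^2u\ge-G|\nabla A(f)|$ for every unit vector $e$. The trace of $\nabla^2u$ over the $n-1$ directions tangent to the sphere has mean $(n-1)U'(\rho)/\rho$, because the spherical Laplacian of $u$ has mean zero. Therefore

$$U'(\rho)\ge-G\rho\,g(\rho).$$

Some $\rho_1\in[\frac12,1]$ has $g(\rho_1)\le C$, and then $U(\rho_1)\le C$ by (5). Consequently,

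$$U(\rho)\le C+G\int_\rho^1s\,g(s)\,ds\qquad(\rho\le\tfrac12).$$

By hypothesis $\int_0^1s^{n-1}g(s)\,ds\le C$. For $n=2$, letting $\rho\to0$ finishes the proof. For $n\ge3$, Fubini's theorem gives $\int_0^{1/2}U(\rho)\rho^{n-3}d\rho\le C$.

The spherical mean of $f$ is $f(0)+w$ with $|w|\le G\rho^2$, and $A(f(0)+w)\le U(\rho)$ by Jensen's inequality. For $\lambda=G\rho^2/r\le1$, write

$$(1-\lambda)f(0)=(1-\lambda)\big(f(0)+w\big)+\lambda\Big(-\frac{(1-\lambda)w}{\lambda}\Big).$$

The last point has norm at most $r$, so $A((1-\lambda)f(0))\le U(\rho)+\alpha$. Since $\lambda^{n/2-2}d\lambda=C\rho^{n-3}d\rho$, the claim follows. ∎

**Proof of Theorem 1(a).** If $\tau=\infty$, apply Lemma 3(ii) with polynomials $g$ approaching $f^*$ uniformly.

If $\tau<\infty$, Lemma 3(i) and (iii) bound $\|\nabla A(f_t)\|_1$ on $[0,\tau)$. Thus $\dot f_t$ is bounded in $C^2$ and in $\mathcal H$, and $f_t$ converges in both spaces. The limit has $f_\tau(x_0)\in\partial\mathcal Y$ for some $x_0$, since otherwise the solution would continue.

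Apply Lemma 5 to $f_t$ in a chart centered at any such $x_0$, and let $t\uparrow\tau$. For $n\le2$ this contradicts $A(f_t(x_0))\to\infty$. For $n\ge3$, Fatou's lemma shows that $f_\tau(x_0)$ is accessible. ∎

**Proof of Theorem 1(b).** Here we normalize at an arbitrary point of $\mathcal Y$, so that $0\in\mathcal M$. The construction will determine the initial value.

There is an outer normal $\nu$ with $\bar\eta-\nu\in\mathcal Y$. Otherwise the open convex cone generated by $\mathcal Y-\bar\eta$ would be disjoint from its dual cone. A separating vector $w\ne0$ would then belong to the dual cone and have nonpositive inner product with all its elements, including $w$ itself. Let $Z\subset\mathcal Y$ be a closed ball of radius $\delta$ about $\bar\eta-\nu$.

Fix $x_0$. Let $v$ be the positive multiple of $2+x\cdot x_0$ for which $h=Kv$ has $h(x_0)=1$. Then $h$ is positive, and it is an increasing affine function of $x\cdot x_0$. For $s\in[0,1]$, the function $d(s,x)=1-sh(x)$ therefore lies in $[0,1]$ and satisfies

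$$d(s,x)\asymp(1-s)+|x-x_0|^2.$$

Let $\mathcal E$ be the set of continuous $e:[0,1]\times\mathcal X\to\mathbb R^q$ with $|e|\le\delta d$ that are invariant under the orthogonal maps fixing $x_0$. This set is closed and convex. For $e\in\mathcal E$, define

$$F_s=\bar\eta-d(s,\cdot)\,\nu+e(s,\cdot),\qquad G_s=K\nabla A(F_s).$$

Each $F_s(x)$ has the form $(1-d)\bar\eta+dz$ with $z\in Z$. By Lemma 4, the functions $|\nabla A(F_s)|$ have a common integrable majorant. Hence the $G_s$ are uniformly bounded in $C^2$, and $\nabla G_s(x_0)=0$ by symmetry. Set

$$(\Gamma e)(s,x)=T\int_0^1G_u(x_0)\,du-T\int_0^sG_u(x)\,du.$$

Then $|\Gamma e|\le CT\big((1-s)+|x-x_0|^2\big)$, so $\Gamma$ maps $\mathcal E$ into itself for small $T>0$. It is continuous by dominated convergence, and the functions in its range are uniformly Lipschitz. Schauder's theorem gives a fixed point.

For this fixed point, $f_t=F_{t/T}$ starts at a constant in $Z$ and solves (2) with $\mu=v\nu/T$. This is a smooth model, by (1). The solution is $\mathcal Y$-valued for $t<T$, and $f_T(x_0)=\bar\eta$. ∎

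## Appendix C: Generic Breakdown

Fix a strongly accessible point $\bar\eta$, its unit outer normal $\nu$, and $x_0\in\mathcal X$. A *contact map* is a $C^2$ function $F$ that is $\mathcal Y$-valued away from $x_0$ and satisfies

$$F(x_0)=\bar\eta,\qquad\nabla F(x_0)=0,\qquad\nabla^2(\omega\circ F)(x_0)\succ0.$$

**Lemma 6.** *If $\overline{\mathcal Y}$-valued functions $F_i$ converge in $C^2$ to a contact map $F$, then $\nabla A(F_i)\to\nabla A(F)$ in $L^1(P)$.*

*Proof.* On a fixed small closed coordinate ball about $x_0$, the functions $\omega\circ F_i$ are eventually nonnegative and uniformly strongly convex. Thus $\omega(F_i(x))\ge c|x-x_i|^2$, where $x_i$ is the minimizer on that ball. By (4), $|\nabla A(F_i(x))|\le C|x-x_i|^{-2\beta}$ there. These bounds are uniformly integrable because $2\beta<n$. Convergence is uniform outside every neighborhood of $x_0$, so Vitali's theorem applies. ∎

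**Proof of Theorem 2.** Fix a model $\mu_0$ and $\epsilon>0$, and put $C_0=2+2|\bar\eta|/r$. It suffices to find an $L^1$-ball of models, centered within $C_0\epsilon$ of $\mu_0$, none of which has a global weak solution.

*Step 1: a minimizer on the boundary.* Choose a $\mathcal Y$-valued polynomial $g$ with $\|\nabla A(g)-\mu_0\|_1<\epsilon$, and set

$$F=\bar\eta+\chi_l\,(g-\bar\eta),\qquad\chi_l(x)=1-\Big(\frac{1+x\cdot x_0}2\Big)^l.$$

This is a contact map, since $\nabla\omega(\bar\eta)\cdot(g(x_0)-\bar\eta)>0$. We have $|x-x_0|^2/4\le\chi_l\le1$, and $\chi_l\to1$ away from $x_0$. By Lemma 4 and dominated convergence, we may fix $l$ so that $\|\nabla A(F)-\mu_0\|_1<\epsilon$.

By Lemma 1(b), $F=K\sigma_0$ with $\sigma_0$ continuous. We modify $\sigma_0$ so that it vanishes near $x_0$. Choose continuous scalar functions $g_0,\dots,g_n$ such that the vectors $(Kg_i(x_0),\nabla Kg_i(x_0))$ form a basis of $\mathbb R^{n+1}$. For a ball $V$ about $x_0$, let

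$$\sigma=\Big(\sigma_0+\sum_ic_ig_i\Big)\mathbf 1_{\mathcal X\setminus V},\qquad\bar f=K\sigma.$$

For small $V$, there are unique $c_i\in\mathbb R^q$ for which $\bar f(x_0)=\bar\eta$ and $\nabla\bar f(x_0)=0$. As $V$ shrinks, $c_i\to0$ and $\bar f\to F$ in $C^2$, so $\bar f$ is eventually a contact map. By Lemma 6, we may fix $V$ so that $\bar\mu=\nabla A(\bar f)$ satisfies $\|\bar\mu-\mu_0\|_1<\epsilon$.

Let $\hat\mu=\bar\mu+\epsilon\nu\delta_{x_0}$ and $L_*=L^A_{\hat\mu}(\bar f)$, which is finite by (5). For continuous $u$,

$$L^A_{\hat\mu}(\bar f+u)-L_*=\int\big[A(\bar f+u)-A(\bar f)-\bar\mu\cdot u\big]dP-\epsilon\,\nu\cdot u(x_0).$$

If $\nu\cdot u(x_0)>0$, then $\bar f+u$ leaves $\mathcal Y$ near $x_0$ and the integral is infinite. So the right side is positive unless $u=0$.

Write $L^j=L^{A_j}$ for integer $j$. The functionals $L^j_{\hat\mu}$ are continuous on $C(\mathcal X)$ and increase to $L^A_{\hat\mu}$. Their minima over any compact set therefore converge to the minimum of $L^A_{\hat\mu}$ over that set. Balls of $\mathcal H$ are relatively compact in $C(\mathcal X)$, and we obtain two facts.

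First, for all $R,\delta>0$ there is $c>0$ such that, for large $j$,

$$\|u\|_{\mathcal H}\le R,\quad L^j_{\hat\mu}(\bar f+u)\le L_*+c\quad\Longrightarrow\quad\|u\|_\infty<\delta.\tag{7}$$

Second, for each $T\ge1$ and all $j\ge j(T)$,

$$L^j_{\hat\mu}(\bar f+u)+\tfrac12\|u\|_{\mathcal H}^2\ge L_*-\tfrac1{2T}\qquad(u\in\mathcal H).\tag{8}$$

In (8), the case of large $\|u\|_{\mathcal H}$ follows from $L^j_{\hat\mu}(f)\ge-\|\hat\mu\|_-\|f\|_{\mathcal H}$.

*Step 2: the fixed point.* Fix $T\ge1$ and $j\ge j(T)$. For $\xi\in\mathcal H$, let $f^\xi$ solve $\dot f=\xi-K\nabla A_j(f)$ with $f_0=0$. The map

$$\xi\mapsto\frac1{T+1}K\Big[\hat\mu+\sigma+\int_0^T\nabla A_j(f_s^\xi)\,ds\Big]$$

is continuous on $\mathcal H$. Its range is relatively compact, by Lemma 1(a) and $|\nabla A_j|\le j$. Schauder's theorem yields a measure $\mu=\mu^{T,j}$ whose $A_j$-flow satisfies

$$(T+1)\mu=\hat\mu+\sigma+\int_0^Tm_s\,ds.\tag{9}$$

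Put $u_s=f_s-\bar f$. Applying $K$ to (9) gives $u_T=K(\hat\mu-\mu)$, so that $\langle\hat\mu-\mu,u_T\rangle=\|u_T\|^2_{\mathcal H}$. For $s\le T$, monotonicity of the loss, $A_j\le A$ and (8) give

$$L^j_\mu(f_s)-L^j_\mu(\bar f)\ \ge\ L^j_{\hat\mu}(f_T)-L_*+\|u_T\|^2_{\mathcal H}\ \ge\ \tfrac12\|u_T\|_{\mathcal H}^2-\tfrac1{2T}.$$

Lemma 3(ii) with $g=\bar f$ now yields

$$\|u_s\|_{\mathcal H}^2+s\|u_T\|_{\mathcal H}^2\le R^2:=\|\bar f\|_{\mathcal H}^2+1.\tag{10}$$

Thus $\|\mu-\hat\mu\|_-\le R/\sqrt T$ and $\|f_s\|_{\mathcal H}\le2R$. By Lemma 3(iii) and (9), both $\|m_s\|_1$ and $\|\mu\|_1$ are at most a constant $C_1$ independent of $T$ and $j$. A second use of Lemma 3(ii) gives

$$L^j_{\hat\mu}(f_s)\le L_*+\frac{R^2}{2s}+\frac{R^2}{\sqrt T}.$$

Write $o(1)$ for a quantity whose magnitude vanishes under $\lim_{T\to\infty}\limsup_{j\to\infty}$. Lemma 1(a) and (7) show, respectively, that

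$$\|u_T\|_{C^2}=o(1),\qquad\sup_{\sqrt T\le s\le T}\|u_s\|_\infty=o(1).\tag{11}$$

*Step 3: the fixed point gives a model near $\mu_0$.* Let $V'$ be any ball about $x_0$. By (11) and Lemma 2,

$$m_s(x)=\bar\mu(x)+o(1)\quad\text{uniformly for }x\notin V',\ \sqrt T\le s\le T.\tag{12}$$

In (9), the term $\hat\mu+\sigma$ and the times $s<\sqrt T$ contribute $O(T^{-1/2})$ to the total variation of $\mu$. Hence $|\mu-\bar\mu|(\mathcal X\setminus V')=o(1)$. Constants belong to $\mathcal H$, so $\mu(\mathcal X)=\hat\mu(\mathcal X)+o(1)$. It follows that $\mu(V')=\hat\mu(V')+o(1)$.

For small $V'$, (11) eventually gives $|f_s-\bar\eta|\le r/2$ on $V'$ for $s\ge\sqrt T$. Then (5) implies $\frac r2|m_s|\le m_s\cdot\bar\eta+\alpha$ there. Integrating in $x$ and $s$,

$$\tfrac r2\,|\mu|(V')\le\hat\mu(V')\cdot\bar\eta+\alpha P(V')+o(1).$$

As $V'$ shrinks, $\hat\mu(V')\to\epsilon\nu$ and $|\bar\mu|(V')\to0$. We conclude that

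$$\|\mu-\mu_0\|_1\le(C_0-1)\epsilon+o(1).\tag{13}$$

By (9), $\mu$ is the sum of the atom $\epsilon\nu\delta_{x_0}/(T+1)$ and the density

$$\frac1{T+1}\Big[\bar\mu(x)+\sigma(x)+\int_0^Tm_s(x)\,ds\Big].$$

For large $T$, and then large $j$, this density is an average of points of $\mathcal M$, and so lies in $\mathcal M$. On $V\setminus\{x_0\}$ this holds because $\sigma=0$. Outside $V$, (12) keeps $m_s(x)$ at a fixed distance from the complement of $\mathcal M$ for $s\ge\sqrt T$. We can therefore absorb $\sigma(x)$ by adding $\sigma(x)/(T-\sqrt T)$ to each of these points.

For a finite smooth partition of unity $(\psi_i)$, define

$$\Pi\mu=\sum_i\psi_i\,\frac{\int\psi_i\,d\mu}{\int\psi_i\,dP}.$$

By (1) and convexity of $\mathcal M$, this is a smooth model. The operator $\Pi$ does not increase $\|\cdot\|_1$. As the mesh tends to zero, $\Pi\mu_0\to\mu_0$ uniformly. Also $\|\Pi\mu-\mu\|_-\to0$, because $\langle\Pi\mu-\mu,f\rangle=\langle\mu,\Pi f-f\rangle$ and the unit ball of $\mathcal H$ is equicontinuous.

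*Step 4: all nearby models break down.* Let $\mu'$ be a model with $\|\mu'\|_1\le C_1+1$, and let $g^j$ be its $A_j$-flow. By Lemma 3(i) and (iii), $g^j_T-f_T$ is the image under $K$ of a measure whose total variation is bounded by a constant depending on $T$ but not on $j$. So by Lemmas 1(a) and 3(i), there is $\delta_T\in(0,1/T]$, independent of $j$, such that

$$\|\mu'-\mu^{T,j}\|_-\le3\delta_T\quad\Longrightarrow\quad\|g^j_T-f_T\|_{C^2}+\|g^j_T-f_T\|_{\mathcal H}\le1/T.\tag{14}$$

By compactness, there is an infinite set $J_T$ of indices $j$ for which the measures $\mu^{T,j}$ are within $\delta_T$ of each other in $\|\cdot\|_-$. For large $T$, applying Step 3 to a large $j\in J_T$ gives a model $\mu_T$ with

$$\|\mu_T-\mu_0\|_1\le C_0\epsilon,\qquad\|\mu_T-\mu^{T,j}\|_-\le2\delta_T\quad\text{for all }j\in J_T.$$

We claim that for some large $T$, no model within $L^1$ distance $\delta_T$ of $\mu_T$ has a weak solution on $[0,T]$. Suppose instead that for every large $T$ there is such a model $\mu'$, with weak solution $g$.

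The path $g$ is absolutely continuous in $\mathcal H$ and in $C^2$. It solves the $A_j$-equation with the time-dependent forcing $\mu'+\nabla A_j(g_t)-\nabla A(g_t)$. By (6),

$$\sup_{t\le T}\|g_t-g^j_t\|_{\mathcal H}\le\int_0^T\|\nabla A_j(g_t)-\nabla A(g_t)\|_1\,dt.$$

Lemma 2 implies $|\nabla A_j|\le|\nabla A|$ on $\mathcal Y$, so the right side vanishes as $j\to\infty$ by dominated convergence. By Lemma 1(a), $g_T^j\to g_T$ in $C^2$ as well. Together with (11) and (14), this shows that $\|g_T-\bar f\|_{C^2}\to0$ as $T\to\infty$.

For $j\in J_T$, Lemma 3(iv), (10) and (14) show that $g^j$ is Lipschitz in $\mathcal H$ on $[T/2,T]$, with constant $C/\sqrt T$. The same is therefore true of $g$. Thus, for almost every $t\in[T/2,T]$,

$$\|\mu'-\nabla A(g_t)\|_-\le C/\sqrt T.$$

Choose such a $t$ with $\|g_t-g_T\|_{C^2}\le1/T$. By continuity, $g_t$ is $\overline{\mathcal Y}$-valued.

Now let $T\to\infty$. Lemma 6 gives $\nabla A(g_t)\to\bar\mu$ in $L^1$, so $\|\mu'-\bar\mu\|_-\to0$. But also $\|\mu'-\hat\mu\|_-\le3\delta_T+R/\sqrt T\to0$. This contradicts $\|\hat\mu-\bar\mu\|_-=\epsilon$. ∎

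## Appendix D: Finite Width and SGD

**Proof of Proposition 1.** The parameter vector field is continuous wherever the output is $\mathcal Y$-valued and all $w_i\neq0$, so solutions exist locally. The following argument applies to any of them.

Choose $\delta>0$ so that the closed $\delta$-neighborhood of the range of $(f_t)_{t\le T}$ lies in $\mathcal Y$. Until $\|f^p_t-f_t\|_\infty$ first reaches $\delta$, the residual $\mu-\nabla A(f^p_t)$ is bounded. On that interval $|\dot a_i|\le Cp^{-1/2}|w_i|$ and $|\dot w_i|\le Cp^{-1/2}|a_i|$. Gronwall's inequality gives

$$|a_i(t)|\le Cp^{-1/2}|w_i(0)|,\qquad|w_i(t)-w_i(0)|\le Cp^{-1}|w_i(0)|.\tag{15}$$

Replace $w_i(t)$ by $w_i(0)$, both in the network and in the equation for $a_i$. By (15), uniformly in $x$,

$$f^p_t=\eta_0+\int_0^tK^p\big(\mu-\nabla A(f^p_s)\big)\,ds+O\Big(p^{-2}\sum_i|w_i(0)|^2\Big),$$

where $K^p$ has kernel $p^{-1}\sum_i(w_i(0)\cdot\tilde x)_+(w_i(0)\cdot\tilde y)_+$. This kernel converges uniformly to $k$ almost surely (McNamara et al., 2024, Proposition 2).

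A second use of Gronwall's inequality shows that $\|f_t^p-f_t\|_\infty\to0$, uniformly on the stopped interval. For large $p$, that interval is therefore all of $[0,T]$. ∎

**Proof of Proposition 2.** We use the precision itself as the coordinate. At infinite width, the SGD iterates are

$$f_{i+1}=f_i+\frac\gamma2\,k(\cdot,X_i)\Big(\frac1{f_i(X_i)}-\Theta_i^2\Big),\qquad f_0=1.$$

Write $\frac12K(2+x\cdot x_0)=c_0h$, with $h$ as in Appendix B, and let $I=\lceil2/(c_0M\gamma)\rceil$. Then

$$f_i=1-c_0M\gamma i\,h+N_i+D_i,\qquad D_i=\frac\gamma2\sum_{l<i}\frac{k(\cdot,X_l)}{f_l(X_l)}.$$

Here $N_i/\gamma$ is a sum of $i$ independent, identically distributed, centered, integrable random elements of $C^2(\mathcal X)$. By the strong law of large numbers in a separable Banach space, $\max_{i\le I}\|N_i\|_{C^2}\to0$ as $\gamma\to0$.

There are $\delta\in(0,\frac14)$ and $C$, depending only on $n$, with the following property. Any positive function $f=1-sh+e$ with $s\ge0$ and $\|e\|_{C^2}\le\delta$ satisfies

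$$\int f^{-5/4}\,dP\le C.\tag{16}$$

Indeed, $f\ge\frac14$ if $s\le\frac12$. If $s>\frac12$ and $\delta$ is small, then $f$ is uniformly strongly convex near $x_0$ and exceeds its minimum by a fixed amount elsewhere. So $f(x)\ge c|x-x_f|^2$, where $x_f$ is its minimizer, and (16) follows from $5/2<n$.

Let $\iota$ be the first index with $\min f_i\le0$ or $\|N_i+D_i\|_{C^2}>\delta$. Evaluating at $x_0$ shows that $\iota\le I$. By (16), the variables $\mathbf 1_{\{l<\iota\}}/f_l(X_l)$ have bounded conditional moments of order $5/4$.

Martingale differences $d_l$ satisfy $\mathbb E|\sum d_l|^{5/4}\le2\sum\mathbb E|d_l|^{5/4}$ (von Bahr and Esseen, 1965). Applying this after subtracting conditional means gives, as $\gamma\to0$,

$$\|D_\iota\|_{C^2}\le C\gamma\sum_{l<\iota}\frac1{f_l(X_l)}\le\frac{C'}M+o_P(1).$$

For $M>2C'/\delta$, it follows that $\|N_\iota+D_\iota\|_{C^2}\le\delta$, and hence $\min f_\iota\le0$, with probability tending to one. Equality has probability zero, because $k>0$ and each $\Theta_i^2$ has a density given $X_i$ and the past.

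Finally, fix $\gamma$ and the simulated data. The functions $f_0,\dots,f_{\iota-1}$ are strictly positive. By induction over these finitely many steps, the finite-width parameters obey (15), and the finite-width iterates converge uniformly to $f_0,\dots,f_\iota$ almost surely. Fatou's lemma completes the proof, with $C_n=3/c_0$. ∎
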